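# A SHORT PROOF OF PRIOR POSITIVITY FOR LÉVY RANDOM FIELD PRIORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the prior positivity theorem of Pillai and Wolpert. Consider a continuous kernel on a compact subset of the line, integrated against a Lévy random measure whose Lévy measure has full support and integrates $1\wedge u^2$, where $u$ is the jump size. Under either of their two regularity conditions, the resulting prior charges every uniform ball in the closed span of the kernels. The reason is that the finitely many jumps of size greater than one already have this property, and the other jumps contribute only an independent translation. No weak convergence or small ball estimate is needed. As an application we derive posterior consistency on sieves of small entropy for Poisson regression with means bounded away from zero.

*AMS 2000 subject classifications:* Primary 62G20; secondary 60E07, 60G57.

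*Keywords and phrases:* Lévy random fields; prior support; posterior consistency; nonparametric regression.

## 1. Introduction.

In this paper we revisit the support of priors obtained by integrating a kernel against a signed Lévy random measure. Models of this kind go back to Wolpert and Ickstadt [1998], and were developed for function estimation by Wolpert *et al.* [2011]. Proofs of posterior consistency for them start from the fact that the prior charges each uniform neighborhood of the true function. When the Lévy measure is finite this is elementary; see Park *et al.* [2021] for an $L_p$ version with B-spline kernels. The difficulty is to allow infinitely many kernels, with coefficients that need not be summable.

Pillai and Wolpert [2008] treat this case in their main result, Theorem 3.3. They remove the jumps smaller than $\epsilon$, prove that the truncated priors $\Pi^\epsilon$ converge weakly, show that each $\Pi^\epsilon$ charges a given ball, and apply the Portmanteau theorem. The last step needs the masses of the ball to stay away from zero along a sequence $\epsilon\to0$. Their lower bound (3.23) contains a factor that vanishes in the limit when the Lévy measure is infinite, and the required uniformity is not established. Consistency is also treated in the thesis of Pillai [2008], which we have not been able to consult. For quantitative results on particular priors, see Naulet and Barat [2015], and Reiss and Schmidt-Hieber [2018], who split a subordinator into a compound Poisson part and a small jump part controlled by a small ball estimate.

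Our observation is that the small jumps do not have to be made small. Every real number is a sum of two numbers of modulus greater than one. Hence the jumps of size greater than one can approximate any function in the closed span of the kernels, and in particular the target *minus whatever the small jumps have produced*. Independence finishes the proof. The regularity conditions serve only to show that the prior lives on the closed span, and we prove this too, by a direct estimate.

The ingredients are classical. Describing the support of an infinitely divisible law through convolutions and sums of jumps is standard; see Sato [1999, Section 24] and, in infinite dimensions, Brockett [1977] and Rajput [1993]. The estimate in Lemma 3.1 is Kolmogorov's dyadic chaining; see Hahn and Klass [1977] for sharp continuity criteria of this type. What we contribute is the reduction to a single fixed cutoff. None of these results, and no result of Pillai and Wolpert, is used in the proof.

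Section 2 sets up the model. Section 3 proves the theorem, and Section 4 applies it to Poisson regression.

## 2. Kernel Model.

Let $\mathcal X\subset\mathbb R$ be compact, $\Omega$ a complete separable metric space, and $K:\mathcal X\times\Omega\to\mathbb R$ a continuous function. Write $\|\cdot\|_*$ for the uniform norm on $C(\mathcal X)$ and $B_\delta(\theta)$ for the open ball of radius $\delta$ about $\theta$. Set

$$\phi(u,\omega)\equiv uK(\cdot,\omega),\qquad \Theta_D\equiv\Big\{\sum_{j=1}^n\phi(u_j,\omega_j):\ n\in\mathbb N,\ u_j\in\mathbb R,\ \omega_j\in\Omega\Big\}.$$

The uniform closure $\Theta_D^-$ is a separable Banach space. Since $\mathcal X$ is compact, $\phi:\mathbb R\times\Omega\to\Theta_D^-$ is continuous.

### 2.1. *Lévy Random Measures.*

Let $\nu$ be a sigma-finite Borel measure on $\mathbb R\times\Omega$ with

$$\int(1\wedge u^2)\,d\nu<\infty. \tag{2.1}$$

Let $N$ be a Poisson random measure with intensity $\nu$, and $\tilde N\equiv N-\nu$. We use the following standard properties of $N$.

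- Its restrictions to disjoint sets are independent.
- On a set of measure $\lambda\in(0,\infty)$ it consists of a $\mathrm{Po}(\lambda)$ number of independent points, each distributed as the restriction of $\nu/\lambda$.
- For $g\in L_1(\nu)$ and $g\in L_2(\nu)$ respectively,

$$\mathbb E\Big|\int g\,d\tilde N\Big|\le2\int|g|\,d\nu,\qquad \mathbb E\Big(\int g\,d\tilde N\Big)^2=\int g^2\,d\nu. \tag{2.2}$$

When $|g|\wedge g^2$ is integrable, $\int g\,d\tilde N$ is defined by splitting $g$ into $g1_{|g|>1}\in L_1(\nu)$ and $g1_{|g|\le1}\in L_2(\nu)$.

### 2.2. *Lévy Random Fields.*

Let $E\equiv\{(u,\omega):|u|>1\}$. By (2.1), $\lambda\equiv\nu(E)$ is finite, so $N$ has finitely many points $z_1,\dots,z_J$ in $E$. With the compensator $h_0(u)=u1_{|u|\le1}$, the integral of $K$ against $\mathcal L\sim\text{Lévy}(\nu)$ is by definition

$$f=S+R,\qquad S\equiv\sum_{j=1}^J\phi(z_j),\qquad R(x)\equiv\int_{|u|\le1}uK(x,\omega)\,d\tilde N. \tag{2.3}$$

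As in Pillai and Wolpert [2008, (2.17)–(2.20)], we consider throughout only kernels for which the last integral exists, that is,

$$\int_{|u|\le1}|uK(x,\omega)|\wedge|uK(x,\omega)|^2\,d\nu<\infty,\qquad x\in\mathcal X. \tag{2.4}$$

For bounded $K$ this follows from (2.1).

A *version of $f$ in $\Theta_D^-$* is a random element of $\Theta_D^-$ that agrees with $f(x)$ almost surely for each $x$. The prior $\Pi$ is the law of such a version. It does not depend on the version, because the evaluation maps generate the Borel $\sigma$-field of $C(\mathcal X)$.

## 3. Prior positivity.

Define

$$W_K(\delta)\equiv\sup\big\{|K(s,\omega)-K(t,\omega)|:\ |s-t|<\delta,\ \omega\in\Omega\big\},\qquad W_K^{\leftarrow}(a)\equiv\inf\{\delta>0:W_K(\delta)>a\}.$$

The two regularity conditions are those of Pillai and Wolpert, except that we omit the equicontinuity they require in the first.

**Condition A:** $\kappa\equiv\sup|K|<\infty$ and $\int(1\wedge|u|)\,d\nu<\infty$.

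**Condition B:** $\int_0^r W_K^{\leftarrow}(a)^{-1/2}\,da<\infty$ for some $r>0$.

We first check that the prior exists.

**LEMMA 3.1.** *Under Condition A or B, $R$ has a version in $\Theta_D^-$, and hence so does $f$.*

*Proof.* Let $D_k\equiv\{(u,\omega):1/k\le|u|\le1,\ \|K(\cdot,\omega)\|_*\le k\}$. Then $\nu(D_k)<\infty$ and $\phi$ is bounded on $D_k$. Therefore

$$R_k\equiv\int_{D_k}\phi\,dN-\int_{D_k}\phi\,d\nu,$$

a finite sum minus a Bochner integral, belongs to $L_1(\mathbb P;\Theta_D^-)$. The sets $D_k$ increase to $\{0<|u|\le1\}$, so (2.2), (2.4) and dominated convergence give $R_k(x)\to R(x)$ in $L_1(\mathbb P)$ for each $x$. It is thus enough to show that $\{R_k\}$ is Cauchy in $L_1(\mathbb P;\Theta_D^-)$. For $l>k$, put $g\equiv R_l-R_k$ and $D\equiv D_l\setminus D_k$.

Under Condition A, $\mathbb E\|g\|_*\le2\kappa\int_D|u|\,d\nu$, which tends to zero as $k,l\to\infty$.

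Now assume Condition B. If $a<W_K(2^{-n})$ then $2^{n/2}\le W_K^{\leftarrow}(a)^{-1/2}$. Summing a geometric series,

$$\sum_{n\ge0}2^{n/2}1_{\{a<W_K(2^{-n})\}}\le4\,W_K^{\leftarrow}(a)^{-1/2}.$$

Integration over $0<a<r$ gives $\sum_n2^{n/2}\big(r\wedge W_K(2^{-n})\big)<\infty$. In particular $W_K(2^{-n})<r$ for all large $n$, so for some $m\ge0$,

$$w\equiv\sum_{n\ge m}2^{n/2}W_K(2^{-n})<\infty.$$

Let $p_n(x)$ be the least point of $\mathcal X$ in the dyadic interval $[j2^{-n},(j+1)2^{-n})$ containing $x$, and let $T_n\equiv p_n(\mathcal X)$. Then $|x-p_n(x)|<2^{-n}$, $p_n\circ p_{n+1}=p_n$, and $\#T_{n+1}\le C2^n$ with $C$ depending only on $\mathcal X$. Since $g$ is continuous, telescoping along $p_n(x)\to x$ gives

$$\|g\|_*\le\sum_{t\in T_m}|g(t)|+\sum_{n\ge m}\Big(\sum_{t\in T_{n+1}}|g(t)-g(p_n(t))|^2\Big)^{1/2}.$$

By (2.2), each squared increment has mean at most $W_K(2^{-n})^2\int_Du^2\,d\nu$. By Jensen's inequality,

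$$\mathbb E\|g\|_*\le\sum_{t\in T_m}\mathbb E|g(t)|+w\Big(C\int_Du^2\,d\nu\Big)^{1/2}.$$

As $k,l\to\infty$, the first term vanishes because $T_m$ is finite, and the second vanishes by (2.1). ∎

We can now prove the main result. Pillai and Wolpert assume that $K$ is uniformly continuous, that A or B holds, and that $\operatorname{Supp}\nu=\mathbb R\times\Omega$, so their Theorem 3.3 is a special case.

**THEOREM 3.2.** *Let $K$ be continuous, and let (2.1) and (2.4) hold. Suppose that*

1. *Condition A or B holds or, more generally, $f$ has a version in $\Theta_D^-$;*
2. *$\operatorname{Supp}\nu\supset E$.*

*Then $\Pi(B_\delta(\theta_0))>0$ for every $\theta_0\in\Theta_D^-$ and every $\delta>0$.*

*Proof.* Fix $\delta>0$ and set $q(\theta)\equiv\mathbb P(\|S-\theta\|_*<\delta)$. We claim that $q(\theta)>0$ for every $\theta\in\Theta_D^-$.

With $M=|u|+2$ we have $\phi(u,\omega)=\phi(u+M,\omega)+\phi(-M,\omega)$, and both points on the right lie in $E$. So every element of $\Theta_D$ is a finite sum of values of $\phi$ on $E$. Hence, for some $n$, the open set

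$$G\equiv\Big\{(y_1,\dots,y_n)\in E^n:\ \Big\|\sum_{j=1}^n\phi(y_j)-\theta\Big\|_*<\delta\Big\}$$

is nonempty. It contains a product of nonempty open subsets of $E$, so hypothesis 2 gives $\nu^{\otimes n}(G)>0$. This proves the claim, since

$$q(\theta)\ge\mathbb P\big(J=n,\ (z_1,\dots,z_n)\in G\big)=\frac{e^{-\lambda}}{n!}\,\nu^{\otimes n}(G)>0.$$

By hypothesis 1 and Lemma 3.1, we may take $R=f-S$ to be a random element of $\Theta_D^-$. It is independent of $S$, because $S$ is determined by $N$ on $E$ and each $R(x)$ by $N$ off $E$. Since $\theta_0-R\in\Theta_D^-$, Fubini's theorem gives

$$\Pi(B_\delta(\theta_0))=\mathbb P\big(\|S-(\theta_0-R)\|_*<\delta\big)=\mathbb E\,q(\theta_0-R)>0.\qquad∎$$

**REMARK 3.3.** The choice of compensator is immaterial. For any compensator, $f-S$ depends only on $N$ off $E$, so the proof applies unchanged whenever $\Pi$ is a distribution on $\Theta_D^-$. For the convention $h(u)=u1_{|u|<1}$, use $|u|<1$ in Lemma 3.1 and add the finitely many jumps with $|u|=1$. For $h\equiv0$ under Condition A, add the Bochner integral $\int_{|u|\le1}\phi\,d\nu\in\Theta_D^-$.

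## 4. Examples.

We illustrate the theorem with the principal example of Pillai and Wolpert. Nothing in this section is needed for Section 3.

### 4.1. *Poisson Regression.*

Fix $\gamma>0$ and design points $x_i\in\mathcal X$, and let $Q_n$ be the empirical distribution of $x_1,\dots,x_n$. The observations $Y_i\sim\mathrm{Po}(\theta(x_i))$ are independent, with $\theta\in\Theta_\gamma\equiv\{\theta\in C(\mathcal X):\theta\ge\gamma\}$. The proof below is the familiar bracketing argument of Wong and Shen [1995] and Barron *et al.* [1999].

**THEOREM 4.1.** *Let $\theta_0\in\Theta_\gamma$, and let $\Pi_\gamma$ be a prior on $\Theta_\gamma$ that charges every uniform ball about $\theta_0$. For each $\epsilon>0$ there is $c>0$ with the following property. If, for all large $n$, the Borel set $\Theta^n\subset\Theta_\gamma$ can be covered by at most $e^{cn}$ sets of uniform diameter at most $c$, then*

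$$\Pi_\gamma\Big(\theta\in\Theta^n:\int|\theta-\theta_0|\,dQ_n>\epsilon\ \Big|\ Y_1,\dots,Y_n\Big)\to0\quad\text{in }\mathbb P_{\theta_0}\text{ probability.}$$

*Proof.* Put $M\equiv\|\theta_0\|_*$, define $b>0$ by $b+2\sqrt{Mb}=\epsilon/2$, and let $c\equiv(\epsilon/2)\wedge(b/8)$. Denote the set in the statement by $A_n$, and the likelihood ratio by

$$L_n(\theta)\equiv\prod_{i=1}^ne^{\theta_0(x_i)-\theta(x_i)}\big(\theta(x_i)/\theta_0(x_i)\big)^{Y_i}.$$

On $B_\delta(\theta_0)\cap\Theta_\gamma$ we have $\log L_n\ge-\delta\big(n+\gamma^{-1}\sum_iY_i\big)$. By Chebyshev's inequality, $\sum_iY_i\le n(M+1)$ with probability tending to one. So for a small fixed $\delta$, with probability tending to one,

$$\int L_n\,d\Pi_\gamma\ge e^{-cn}\,\Pi_\gamma(B_\delta(\theta_0)). \tag{4.1}$$

Split $A_n$ into at most $e^{cn}$ nonempty pieces of diameter at most $c$, and let $\psi$ be the pointwise supremum of one piece. On that piece $\psi-c\le\theta\le\psi$. Hence $L_n(\theta)\le e^{cn}L_n(\psi)$ there, and $\int|\psi-\theta_0|\,dQ_n\ge\epsilon/2$.

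Let $H^2\equiv\int(\sqrt\psi-\sqrt{\theta_0})^2\,dQ_n$. The Cauchy–Schwarz inequality gives $\int|\psi-\theta_0|\,dQ_n\le H^2+2\sqrt M\,H$, so $H^2\ge b$. The Poisson generating function then yields

$$\mathbb E_{\theta_0}L_n(\psi)^{1/2}=e^{-nH^2/2}\le e^{-nb/2}.$$

By Markov's inequality and a union bound, $L_n(\psi)\le e^{-nb/2}$ for all the pieces, outside an event of probability at most $e^{cn-nb/4}\to0$. Together with (4.1), this bounds the posterior probability of $A_n$ by $e^{2cn-nb/2}/\Pi_\gamma(B_\delta(\theta_0))$, which tends to zero. ∎

### 4.2. *Lévy Random Field Priors.*

**COROLLARY 4.2.** *Assume the hypotheses of Theorem 3.2, and that $\Theta_D^-=C(\mathcal X)$. Then $\Pi(\Theta_\gamma)>0$, and Theorem 4.1 applies to $\Pi_\gamma\equiv\Pi(\,\cdot\mid\Theta_\gamma)$ at every $\theta_0\in\Theta_\gamma$.*

*Proof.* The set $B_\delta(\theta_0)\cap\Theta_\gamma$ contains $B_{\delta/2}(\theta_0+\delta/2)$, which has positive mass by Theorem 3.2. ∎

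**REMARK 4.3.** The conditioning is needed because $\Pi$ charges functions with negative values. As in Theorems 4.1 and 4.7 of Pillai and Wolpert, the conclusion concerns the posterior mass inside the sieve $\Theta^n$; we make no claim about the mass outside it.

## References.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Stat.* **27** 536–561.

Brockett, P. L. (1977). Supports of infinitely divisible measures on Hilbert space. *Ann. Probab.* **5** 1012–1017.

Hahn, M. G. and Klass, M. J. (1977). Sample-continuity of square-integrable processes. *Ann. Probab.* **5** 361–370.

Naulet, Z. and Barat, É. (2015). Some aspects of symmetric Gamma process mixtures. arXiv:1504.00476.

Park, S., Oh, H.-S. and Lee, J. (2021). Lévy adaptive B-spline regression via overcomplete systems. arXiv:2101.12179.

Pillai, N. S. (2008). *Lévy Random Measures: Posterior Consistency and Applications.* Ph.D. thesis, Duke University.

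Pillai, N. S. and Wolpert, R. L. (2008). Posterior consistency of Bayesian nonparametric models using Lévy random field priors. Manuscript of March 24, Department of Statistical Science, Duke University.

Rajput, B. S. (1993). Supports of certain infinitely divisible probability measures on locally convex spaces. *Ann. Probab.* **21** 886–897.

Reiss, M. and Schmidt-Hieber, J. (2018). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. arXiv:1809.04140.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press, Cambridge, UK.

Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Stat.* **39** 1916–1962.

Wolpert, R. L. and Ickstadt, K. (1998). Poisson/gamma random field models for spatial statistics. *Biometrika* **85** 251–267.

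Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Stat.* **23** 339–362.
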